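\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\pw}[1]{\mathsf{PW}\langle #1\rangle}
\newcommand{\nw}[1]{\mathsf{NW}\langle #1\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\real}{\mathbb{R}}

\title{Instant-Runoff Voting with Incomplete Information\\ on Voter Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial spatial voting, the $m$ candidates have known positions in $\real^d$, and each of the $n$ voters is only known to lie in a box. We determine the complexity of finding the possible and necessary winners under instant-runoff voting (IRV), with unweighted voters and a given order for breaking elimination ties, in every fixed dimension. On the line, when voters break distance ties by a common order, both problems can be solved in time $(mn)^{O(\log n)}$. This is optimal: under the Exponential Time Hypothesis, neither can be solved in time $(mn)^{o(\log n)}$. From two dimensions on, the problems are NP-complete and coNP-complete, respectively. The algorithm rests on a theorem about the line that does not refer to any voting rule. If a nondeterministic automaton can verify a property of the profile in one sweep from left to right, then we can decide whether some completion has the property in time polynomial in the size of the automaton. In the same one-dimensional setting, this theorem also gives a polynomial-time algorithm for IRV with ballots of any fixed length.
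\end{abstract}

\section{Introduction}

The spatial model of elections places voters and candidates in $\real^d$, with one coordinate for each issue, and lets every voter prefer nearer candidates to farther ones~\cite{EH84}. Candidates announce their positions, whereas those of the voters can only be estimated. Imber, Israel, Brill, Shachnai and Kimelfeld~\cite{IIBSK24} modeled this by giving each voter an interval on every issue. They asked which candidates are \emph{possible winners}, winning for some choice of locations, and which are \emph{necessary winners}, winning for all choices. The two decision problems are denoted by $\pw d$ and $\nw d$. Their results concern positional scoring rules and approval voting, and they left non-positional rules as an open direction.

We study instant-runoff voting (IRV), the single-winner form of the single transferable vote and a rule in wide political use. It is a demanding test of what geometry can contribute. Without restrictions on the preferences, a single unknown ballot already makes its possible winners NP-hard to find~\cite{BO91}. On the line, Condorcet-consistent rules are simple, since for an odd number of voters they elect the favorite of the median voter. IRV has no such description, and a local change can propagate along the whole line. We address three questions.
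(1)~Does the hardness of IRV survive on the line?
(2)~If it does not, is there a polynomial-time algorithm?
(3)~What happens when a second issue is added?

Under standard complexity assumptions, the answer to the first two questions is no. When voters break distance ties by a common order, $\pw1$ and $\nw1$ can be solved in time $(mn)^{O(\log n)}$. Hence, neither is NP-hard or coNP-hard unless all of NP can be solved in quasi-polynomial time. Under the Exponential Time Hypothesis (ETH), the exponent cannot be improved beyond a constant factor. In the plane, the problems are as hard as they are for partial orders. Table~\ref{tab:results} lists the results.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Setting & Possible winner & Necessary winner\\
\midrule
$d=1$ & \multicolumn{2}{l}{time $(mn)^{O(\log n)}$ [Thm.~\ref{thm:alg}]; not $(mn)^{o(\log n)}$ under ETH [Thm.~\ref{thm:eth}]}\\
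$d=1$, ballots of fixed length & P [Thm.~\ref{thm:topk}] & P [Thm.~\ref{thm:topk}]\\
fixed $d\ge2$ & NP-c [Thm.~\ref{thm:plane}] & coNP-c [Thm.~\ref{thm:plane}]\\
partial orders & NP-c \cite{BO91,XC11} & coNP-c \cite{BO91,XC11}\\
\bottomrule
\end{tabular}
\caption{IRV with unweighted voters. The algorithms assume tie-regular instances (Definition~\ref{def:regular}), which include all instances with a common order for distance ties. The new lower bounds hold however ties are broken.}
\label{tab:results}
\end{table}

The algorithm has two independent parts. The first holds for every rule: interval uncertainty on the line can be combined, at polynomial cost, with any test that reads the electorate once from left to right (Theorem~\ref{thm:sweep}). The second shows that a run of IRV can be verified by such a test with $O(\log n\cdot\log(mn))$ bits of memory. The reason is that, while the lowest score doubles, only a constant number of eliminations matter at any given point of the line. Both lower bounds force IRV to behave like a knockout tournament, and they encode information in the positions of the surviving candidates.

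\paragraph{Related work.}
Possible and necessary winners were introduced by Konczak and Lang~\cite{KL05} for partial orders, and Xia and Conitzer~\cite{XC11} classified them for the common voting rules. Walsh~\cite{Wal07} showed that IRV remains hard for single-peaked preferences when the votes are weighted. Tomlinson, Ugander and Kleinberg~\cite{TUK24} studied where the IRV winner lies on a line when the voter distribution is known.

In partial spatial voting, Imber et al.~\cite{IIBSK24} showed that $\nw d$ is tractable for all scoring rules and fixed $d$, and they related $\pw1$ to scheduling. Shachnai, Shavitt and Wiese~\cite{SSW25} solved $\pw1$ in polynomial time for scoring rules with a fixed number of nonzero scores, building on a dynamic program of Baptiste~\cite{Bap00}. Theorem~\ref{thm:sweep} uses the same decomposition and generalizes their result. Springham et al.~\cite{SEKP26} consider multiwinner voting with incomplete spatial information. We know of no earlier results on IRV in the model of~\cite{IIBSK24}.

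Two ideas in our lower bounds have precedents. Elffers and de Weerdt~\cite{EW14} used nested time windows to link distant parts of a schedule, and we use nested voter intervals in a similar way. The knockout lemma of Section~\ref{sec:knockout} is related to the independence of IRV from clones~\cite{Tid87}.

\section{Preliminaries}

We write $[n]$ for $\{1,\dots,n\}$. Logarithms are to base two.

\subsection{Partial Spatial Profiles}

There is a set $C$ of $m\ge2$ candidates with distinct rational positions in $\real^d$, and we identify a candidate with its position. There are $n\ge 2$ voters, listed one by one. A \emph{partial spatial profile} gives each voter a product of $d$ closed intervals with rational endpoints, and a \emph{completion} chooses a point in each of these boxes. A voter ranks the candidates by increasing Euclidean distance from the chosen point, and breaks distance ties by an order that is part of the input.

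In $\pw d$ we are given $C$, a partial spatial profile and a candidate $c$, and we ask whether $c$ wins in some completion. In $\nw d$ we ask whether $c$ wins in all completions.

\subsection{Instant-Runoff Voting}

Fix a completion and a nonempty set $A\subseteq C$ of remaining candidates. A candidate $c\in A$ \emph{holds} the voters whose favorite in $A$ is $c$, and its \emph{score} $s_A(c)$ is their number. IRV starts from $A=C$ and eliminates a candidate of minimum score until a single candidate, the winner, remains. The input contains a bijection $\pi\colon C\to\{0,\dots,m-1\}$, and among the candidates of minimum score the one with the least value of $\pi$ is eliminated.

The winner is unique, so $c$ is a necessary winner exactly when no other candidate is a possible winner. It therefore suffices to give algorithms for $\pw d$.

\subsection{Profiles on the Line}\label{sec:cells}

Imber et al.~\cite{IIBSK24} allow each voter its own order for distance ties, while Shachnai et al.~\cite{SSW25} use one order for all voters. Our algorithms cover the second convention fully, and the first one for candidates in general position.

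\begin{definition}\label{def:regular}
A one-dimensional instance is \emph{tie-regular} if all voters break distance ties by the same order, or if no two pairs of candidates have the same midpoint.
\end{definition}

The midpoints of the pairs of candidates cut the line into open intervals. If there is a common order, we call both these intervals and the midpoints themselves \emph{cells}. Otherwise, only the open intervals are cells, since a voter at a midpoint then has the ranking of one of the two adjacent intervals. We number the cells $1,\dots,G$ from left to right, where $G\le m^2$. Every cell has a ranking, and the following properties are immediate.
\begin{itemize}[nosep]
\item The rankings available to voter $j$ are those of a range $\alpha_j,\alpha_j+1,\dots,\omega_j$ of consecutive cells.
\item For candidates $a<b$, the cells that prefer $a$ to $b$ form a prefix of $[G]$ (\emph{single crossing}).
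\item Every candidate is ranked first by some cell. We fix one such cell as its \emph{home}.
\end{itemize}
For $c\in A$, the cells whose favorite in $A$ is $c$ thus form a nonempty range, the \emph{territory} of $c$. The outcome of a completion depends only on its \emph{histogram} $(h_1,\dots,h_G)$, where $h_g$ is the number of voters in cell $g$. The cells and the ranges can be computed in polynomial time, and we leave this preprocessing out of our time bounds.

\section{Sweeping the Line}

In this section, we separate the uncertainty from the voting rule. The rule enters only through the following kind of verifier.

\begin{definition}
A \emph{sweep automaton} consists of a finite set $Q$ of states, an initial state, a set of accepting states, and a relation $\Delta_g(h)\subseteq Q\times Q$ for every $g\in[G]$ and $h\in\{0,\dots,n\}$. It \emph{accepts} a histogram if the composition $\Delta_1(h_1)\circ\dots\circ\Delta_G(h_G)$, taken from left to right, relates the initial state to an accepting state.
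\end{definition}

\begin{theorem}\label{thm:sweep}
Given a tie-regular one-dimensional instance and a sweep automaton, we can decide in time polynomial in $n$, $m$ and $|Q|$ whether the automaton accepts the histogram of some completion.
\end{theorem}

\begin{proof}
Number the voters so that $\omega_1\le\dots\le\omega_n$. For $0\le k\le n$ and $0\le a<b\le G$, let
\[
V(k,a,b)=\{j\le k : a<\alpha_j\le b\}.
\]
A \emph{placement} of this set puts each of its voters in a cell that belongs both to the voter's range and to $\{a+1,\dots,b\}$. For $0\le e\le n-k$, let $F(k,a,b,e)$ be the union of the relations
\[
\Delta_{a+1}(h_{a+1})\circ\dots\circ\Delta_{b-1}(h_{b-1})\circ\Delta_b(h_b+e)
\]
over the histograms $(h_{a+1},\dots,h_b)$ of all placements of $V(k,a,b)$. The answer can be read off $F(n,0,G,0)$.

For $k=0$ there is only the empty placement. If $k\ge1$ and $k\notin V(k,a,b)$, then $F(k,a,b,e)=F(k-1,a,b,e)$. Otherwise, we claim that $F(k,a,b,e)$ is the union of
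\begin{enumerate}[label=(\roman*),nosep]
\item $F(k-1,a,b,e+1)$, provided that $b\le\omega_k$, and
\item $F(k-1,a,g,1)\circ F(k-1,g,b,e)$ for all $g<b$ with $\alpha_k\le g\le\omega_k$.
\end{enumerate}
Each of these relations arises from placements of $V(k,a,b)$, with voter $k$ in cell $b$ or $g$, respectively.

Conversely, among the placements with a given histogram, choose one in which the cell $g$ of voter $k$ is as large as possible. If $g=b$, we are in case (i). Let $g<b$, and suppose that a voter $j<k$ with $\alpha_j\le g$ is in a cell $g'>g$. Since $\alpha_j\le g<g'\le\omega_j\le\omega_k$, the voters $j$ and $k$ can exchange cells, contrary to the choice of $g$. Hence, the voters of $V(k-1,a,g)$ are in cells up to $g$, and those of $V(k-1,g,b)$ are in cells after $g$. This is case (ii).

There are $O(n^2G^2)$ relations, and each is computed with $O(G)$ compositions.
\end{proof}

For example, consider a scoring rule with $k$ nonzero scores, where $k$ and the scores are fixed. An automaton can guess the score of $c$ and keep running totals for the $k$ candidates at the top of the current cell. This recovers the polynomial-time algorithm of~\cite{SSW25} for such rules.

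\section{Computing Possible and Necessary Winners on the Line}

We now construct sweep automata for IRV, first for complete ballots and then for short ones.

\subsection{Complete Ballots}

\begin{theorem}\label{thm:alg}
Under IRV, $\pw1$ and $\nw1$ can be solved in time $(mn)^{O(\log n)}$ on tie-regular instances.
\end{theorem}

We prove the theorem in three steps. We describe IRV by a clock, write the run as a table that can be checked locally, and show that the columns of the table have short descriptions.

\paragraph{The clock.}
The \emph{key} of $c\in A$ is $\kappa_A(c)=m\,s_A(c)+\pi(c)$. Define $A_0=C$ and
\begin{equation}\label{eq:clock}
A_{t+1}=A_t\setminus\{c\in A_t:\kappa_{A_t}(c)=t\}.
\end{equation}
Different candidates have different keys, and a key never decreases when other candidates are removed. By induction, all keys in $A_t$ are at least $t$. Thus, each step removes at most one candidate, and this is the candidate that IRV eliminates next.

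Let $t^*=m(\floor{n/2}+1)$. Of any two remaining candidates, one has a key below $t^*$, while a sole remaining candidate has a key of at least $mn\ge t^*$. Therefore, $A_{t^*}$ consists of the winner alone. Moreover, $A_m=\{c:s_C(c)>0\}$, because eliminating a candidate of score zero moves no votes.

\paragraph{The table.}
Let $\theta_t$ be the least power of two that is greater than $\floor{t/m}$. A \emph{table} has a row for each $t\in\{m,\dots,t^*\}$ and a column for each cell $g$. Each entry consists of a \emph{holder} $a_{t,g}\in C$ and a \emph{count} $x_{t,g}\in\{0,\dots,\theta_t\}$. A \emph{block} is a maximal range of cells with the same holder in one row.

In the \emph{true table} of a histogram, $a_{t,g}$ is the favorite of cell $g$ in $A_t$. The count $x_{t,g}$ is the number of voters in the cells of its block up to and including $g$, capped at $\theta_t$. We call a table \emph{valid} for a histogram if it satisfies the following conditions wherever they are defined.
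\begin{enumerate}[label=(T\arabic*),nosep]
\item If $a_{t,g}\ne a_{t,g+1}$, then each of the cells $g$ and $g+1$ prefers its own holder to the other one.
\item $x_{t,g}=\min(\theta_t,h_g)$ if $g$ begins a block of row $t$, and $x_{t,g}=\min(\theta_t,x_{t,g-1}+h_g)$ otherwise.
\item If $h_g>0$, then $a_{m,g}$ is ranked first by cell $g$. If $g$ ends a block of row $m$, then $x_{m,g}>0$.
\item If $g$ is the home of $c$ and $a_{t+1,g}=c$, then $a_{t,g}=c$.
\item If $g$ ends a block of row $t<t^*$, then $a_{t+1,g}\ne a_{t,g}$ if and only if $m\,x_{t,g}+\pi(a_{t,g})=t$.
\end{enumerate}

\begin{lemma}\label{lem:valid}
The true table is the only valid table.
\end{lemma}

\begin{proof}
Since $m\theta_t>t$, we have $m\min(\theta_t,s)+\pi(c)=t$ if and only if $ms+\pi(c)=t$. With this observation, the true table satisfies all five conditions by its definition.

Consider any valid table, and let $B_t$ be the set of holders in row $t$. By (T1) and single crossing, the holders $b_1,b_2,\dots$ of the successive blocks increase. Furthermore, all cells up to the end of the $i$th block prefer $b_i$ to $b_{i+1}$, and all later cells prefer $b_{i+1}$ to $b_i$. By transitivity, the holder of every cell is its favorite in $B_t$. By (T2), the block of $c$ ends with the count $\min(\theta_t,s_{B_t}(c))$. It remains to prove that $B_t=A_t$, which we do by induction.

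By the first part of (T3), $B_m$ contains the first choice of every voter. By the second part, it contains no other candidate. Thus, $B_m=A_m$.

Assume that $B_t=A_t$. A candidate of $B_{t+1}$ holds its home in row $t+1$, so (T4) gives $B_{t+1}\subseteq B_t$. Consequently, a candidate $c\in B_t$ belongs to $B_{t+1}$ if and only if it still holds the last cell of its block. By (T5), this is the case if and only if $\kappa_{A_t}(c)\ne t$. Hence, $B_{t+1}=A_{t+1}$.
\end{proof}

An \emph{epoch} is a maximal range of rows with the same value of $\theta_t$. There are at most $1+\log n$ epochs. The next lemma is the main structural property of IRV on the line.

\begin{lemma}\label{lem:five}
Every column of the true table changes at most five times within an epoch.
\end{lemma}

\begin{proof}
Consider the epoch with $\theta_t=2T$. Let $b_1<b_2<\cdots$ be the candidates that remain in its first row $mT$, and let $Z_1,Z_2,\dots$ be their territories in that row. Set $Z_i=\emptyset$ for all other indices. All keys are at least $mT$, so each of these territories contains at least $T$ voters.

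Suppose that $b_i$ is eliminated during the epoch. At that moment it has fewer than $2T$ votes, and its territory is a range that contains $Z_i$. This range cannot contain another one of the initial territories entirely. Hence, the elimination of $b_i$ changes holders only inside $Z_{i-1}\cup Z_i\cup Z_{i+1}$.

Now let $g\in Z_i$. Throughout the epoch, the entry in column $g$ is determined by the holders of the cells of $Z_{i-2}\cup Z_{i-1}\cup Z_i$. Indeed, either the block of $g$ begins among these cells, or it contains the two territories $Z_{i-2}$ and $Z_{i-1}$, and then the count equals the cap $2T$. The entry can therefore change only when one of $b_{i-3},\dots,b_{i+1}$ is eliminated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The states of the automaton are an initial state and all columns that change at most five times in each epoch. Such a column is described by at most $6(1+\log n)$ triples, each consisting of a row, a holder and a count. Thus, there are $(mn)^{O(\log n)}$ states.

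On reading $h_g$, the automaton guesses column $g$. It checks the conditions that involve column $g$ alone or together with column $g-1$. These include the conditions on blocks that end at $g-1$ and, if $g=G$, on those that end at $G$. Each check takes polynomial time, since there are at most $mn$ rows. A state is accepting if its holder in row $t^*$ is $c$.

By Lemma~\ref{lem:valid}, $c$ wins for every accepted histogram. By Lemmas~\ref{lem:valid} and~\ref{lem:five}, every histogram for which $c$ wins is accepted. Theorem~\ref{thm:sweep} completes the proof.
\end{proof}

\subsection{Ballots of Fixed Length}

Elections often limit the number of candidates that a voter may rank. In \emph{top-$k$ IRV}, a ballot lists the voter's first $\min(k,m)$ candidates. It counts for the first of them that remains, and for nobody once all are eliminated.

\begin{theorem}\label{thm:topk}
Let $k$ be fixed. Under top-$k$ IRV, $\pw1$ and $\nw1$ can be solved in polynomial time on tie-regular instances.
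\end{theorem}

\begin{proof}
We may assume that $k\le m$. Scores still never decrease, so we can run the clock~\eqref{eq:clock} until no candidate remains. Let $\tau(a)<m(n+1)$ be the step that removes $a$. The winner has the largest value of $\tau$. By induction on $t$, $\tau$ is the only function with the following property for every candidate $a$:
\begin{quote}
$(*)$ For all $t\le\tau(a)$, the key of $a$ in $\{a':\tau(a')\ge t\}$ equals $t$ if and only if $t=\tau(a)$.
\end{quote}

Let $c_1<\dots<c_m$ be the candidates. A ballot lists $k$ consecutive candidates. By single crossing, this window only moves to the right as the cell increases, and it visits every candidate. The ballots that list $c_i$ involve only $c_{i-k+1},\dots,c_{i+k-1}$. There are $O(k^2)$ different such ballots, since every pair of candidates changes order once. Condition $(*)$ for $c_i$ depends only on the values of $\tau$ on these candidates and on the multiplicities of these ballots.

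The automaton guesses $\tau(c)$ at the start. It guesses and stores $\tau$ for the candidates whose index is within $k-1$ of the current window. For each candidate in the window, it counts the ballots of each kind that list this candidate. When a candidate $a$ leaves the window, or the sweep ends, it checks $(*)$ and, if $a\ne c$, that $\tau(a)<\tau(c)$. A state consists of $O(k^3)$ polynomially bounded numbers, so Theorem~\ref{thm:sweep} applies.
\end{proof}

\section{Lower Bounds}

We now show that Theorem~\ref{thm:alg} can neither be improved nor extended to the plane. The reductions in this section are correct however distance ties and elimination ties are broken. In particular, they apply when all voters share one tie-breaking order.

\subsection{Knockout Elections}\label{sec:knockout}

Consider a rooted binary tree whose leaves are nonempty sets that partition $C$. We identify each node with the union of the leaves below it. Some of the voters are \emph{anchors}, and each anchor is assigned to a leaf. The anchors of a node $z$ are those of the leaves below it, and $w(z)$ is their number. For an integer $D$, we require the following.
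\begin{enumerate}[label=(K\arabic*),nosep]
\item The anchors of every node $z$ rank the candidates of $z$ above all others.
\item Fewer than $D$ voters are not anchors.
\item $w(z)\ge4D$ for every node $z$, and $|w(z)-w(z')|\le D$ for all siblings $z$ and $z'$.
\end{enumerate}

\begin{lemma}\label{lem:knockout}
Assume (K1)--(K3). At every moment of the run of IRV, $C$ is partitioned into \emph{current} nodes, which are initially the leaves. Every current node has a remaining candidate, and has exactly one unless it is a leaf. The anchors held by its candidates are exactly its own anchors. The partition changes only by a \emph{duel}: two current siblings have one candidate each, one of these two is eliminated, and the parent replaces the siblings.
\end{lemma}

\begin{proof}
As long as every current node has a remaining candidate, the claim about the anchors follows from (K1). An elimination inside a leaf with several remaining candidates preserves the partition. Suppose that the eliminated candidate is the only one in its current node $z$. It has at least $w(z)$ votes.

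The sibling $z'$ of $z$ is a union of current nodes. If $z'$ is not itself current, then by (K3) each of these nodes has at most $(w(z')+D)/2$ anchors. If $z'$ is a current leaf with several remaining candidates, then one of them holds at most $w(z')/2$ anchors. In both cases, some candidate has fewer than
\[
(w(z')+D)/2+D\le w(z)/2+2D\le w(z)
\]
votes, which is impossible. Hence, $z'$ is current and has one candidate, so the elimination is a duel.
\end{proof}

Every internal node therefore has a duel, which takes place after the duels below it. We call the candidate that is left the \emph{survivor} of the node. If the two scores in a duel differ, the candidate with the higher score survives.

\subsection{The Case of a Single Dimension}

ETH asserts that for some $\delta>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. By the sparsification lemma~\cite{IPZ01}, it excludes time $2^{o(\nu)}$ even when $\nu$ bounds the numbers of both variables and clauses.

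\begin{theorem}\label{thm:eth}
Assume ETH. Under IRV, neither $\pw1$ nor $\nw1$ can be solved in time $(mn)^{o(\log n)}$, even on tie-regular instances whose coordinates are integers bounded by a polynomial in $n$.
\end{theorem}

The reduction uses $r$ gadgets, each of which selects one of $2^r$ options. The selected option must win $O(r)$ duels, and for each of them it needs a certain number of uncertain voters. Neighboring gadgets compete for these voters, so each round of duels enforces one linear inequality on all selections together.

\begin{proof}
We reduce from 1-in-3-SAT~\cite{Sch78}, where every clause must contain exactly one true literal. A clause $x\vee y\vee z$ of 3-SAT can be replaced by the 1-in-3 clauses $(\neg x,u_1,u_2)$, $(u_2,y,u_3)$ and $(u_3,u_4,\neg z)$ with new variables $u_1,\dots,u_4$. Hence, after padding, ETH excludes time $2^{o(r^2)}$ for instances with $r^2$ variables and $r^2$ clauses.

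\paragraph{Inequalities.}
Split the variables into $r$ groups of size $r$, and do the same with the clauses. Number the assignments of each variable group by $j\in[N]$, where $N=2^r$. As in the standard reduction to Subset Sum, let $\psi_{iq}(j)<4^r$ be the number with one base-4 digit for each clause of group $q$. The digit counts the literals of that clause that belong to variable group $i$ and are true under $j$. No carries occur in sums over $i$. Thus, $(j_1,\dots,j_r)$ is a solution if and only if $\sum_i\psi_{iq}(j_i)=\gamma$ for every $q$, where $\gamma=(4^r-1)/3$.

For each $q$, we create four consecutive \emph{levels}, whose functions and targets are
\[
\psi_{iq},\quad 4^r-\psi_{iq},\quad 4^r-\psi_{iq},\quad \psi_{iq}
\qquad\text{and}\qquad
\gamma,\quad r4^r-\gamma,\quad r4^r-\gamma,\quad\gamma,
\]
all multiplied by $2r+1$. This gives $K=4r$ levels. Level $k$ has functions $\varphi_{ik}\colon[N]\to\{0,\dots,B\}$, where $B=(2r+1)4^r$, and a target $\beta_k$. Let $\Phi_{ik}=\varphi_{i1}+\dots+\varphi_{ik}$.

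A solution satisfies $\sum_i\varphi_{ik}(j_i)=\beta_k$ for every $k$. Conversely, $(j_1,\dots,j_r)$ is a solution whenever
\begin{equation}\label{eq:prefix}
\sum_{i=1}^r\Phi_{ik}(j_i)\le\beta_1+\dots+\beta_k+2r\qquad\text{for all }k\in[K].
\end{equation}
To see this, note that the term $2r$ can be dropped, since all other terms are multiples of $2r+1$. For even $k$, the two sides are then equal for every choice of $j_1,\dots,j_r$. Therefore, the first level of $q$ gives $\sum_i\psi_{iq}(j_i)\le\gamma$, and the third level gives the reverse inequality.

\paragraph{Candidates.}
Let $H=3K+2$, $R_h=4^{h+2}N$ and $o_i=8^iR_H$. For $i\in[r]$, \emph{gadget} $i$ consists of
\begin{itemize}[nosep]
\item the \emph{options} $b_{ij}=o_i+4j$ for $j\in[N]$;
\item the \emph{ports} $p^-_{ik}=o_i-R_{3k-2}$ and $p^+_{ik}=o_i+R_{3k-1}$ for $k\in[K+1]$;
\item the \emph{guards} $e_{ik}=o_i-R_{3k}$ for $k\in[K]$.
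\end{itemize}
There are two more candidates, $c^*=0$ and $c^\circ=-8o_r$.

The options of a gadget form one leaf, and every other candidate is a leaf by itself. To \emph{attach} a node to a tree, we make it the sibling of the root under a new root. The tree of gadget $i$ starts from its options and attaches the ports and guards by increasing distance from $o_i$. The whole tree starts from $c^*$, attaches the gadgets $1,\dots,r$, and finally attaches $c^\circ$. Its depth is at most $H+r+1$.

The anchors of a single candidate are fixed at that candidate. The anchors of the options of gadget $i$ have the interval $[b_{i1},b_{iN}]$. After $h$ attachments, the root of gadget $i$ lies in $[o_i-R_h,o_i+R_h]$, and all other candidates are at distance at least $3R_h$ from this interval. The node formed by $c^*$ and the first $i$ gadgets lies in $[0,o_i+R_H]$, and all other candidates are at distance at least $6o_i$ from this interval. Hence, (K1) holds in every completion.

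\paragraph{The other voters.}
Let $W=rB$. There are three kinds of voters besides the anchors.
\begin{itemize}
\item \emph{Links.} For $k\in[K]$ and $i<r$, there are $W$ voters with the interval $[p^+_{ik},p^-_{i+1,k}]$. In addition, $W$ voters are fixed at $p^-_{1k}$, and $\beta_k$ voters are fixed at $p^+_{rk}$. These $rW+\beta_k$ voters are the links of level $k$.
\item \emph{Markers.} For $i\in[r]$, $k\in[K]$ and $j\in[N-1]$, there are two groups of markers of level $k$. One consists of $KB$ voters fixed at $(o_i+e_{ik})/2+2j+1$. The other consists of $2KB-\Phi_{ik}(j+1)+\Phi_{ik}(j)$ voters fixed at $(o_i+p^+_{i,k+1})/2+2j+1$.
\item \emph{Judges.} Let $Z$ be the number of links and markers, and let $E=Z+2$. There are $E$ voters fixed at $o_i/2$ for each $i\in[r]$, and $E$ voters fixed at $-4o_r+1$.
\end{itemize}
We set $D=(r+4)E$. The number of these voters is less than $D-1$, which gives (K2).

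The \emph{handicap} of an internal node is the number of anchors of its older child minus that of the attached child. Below, we prescribe for each internal node an integer of absolute value less than $D$, which depends only on the data defined so far. We give the root $5D\cdot2^{H+r+1}$ anchors and divide them from the top down, so that every handicap equals the prescribed value or exceeds it by one, as parity requires. From a node to a child, the quantity $w(z)+D$ shrinks by a factor of at most two. Thus, (K3) holds and Lemma~\ref{lem:knockout} applies.

\paragraph{Duels with ports.}
We prescribe the handicap $D-1$. Then a port always loses its duel, so the survivor of a gadget is an option or a guard.

\paragraph{Duels with guards.}
Suppose that the option $b_{ij}$ meets the guard $e_{ik}$, and write $R=R_{3k}$. The nearest other remaining candidates are $p^-_{i,k+1}=o_i-4R$ and $p^+_{i,k+1}=o_i+16R$. Up to ties at the endpoints, the guard and the option therefore hold the voters in
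\begin{equation}\label{eq:terr}
[\,o_i-5R/2,\ o_i-R/2+2j\,]\qquad\text{and}\qquad[\,o_i-R/2+2j,\ o_i+8R+2j\,],
\end{equation}
respectively. These intervals contain no judges, no markers of other gadgets, and no links or markers of a level above $k$. The option holds all markers of gadget $i$ whose level is below $k$.

If $j$ increases by one, then $KB$ markers of level $k$ pass from the option to the guard, and the option gains $2KB-\Phi_{ik}(j+1)+\Phi_{ik}(j)$ markers at its right end. Hence, the markers contribute $\mu_{ik}-\Phi_{ik}(j)$ to the lead of the option over the guard, where $\mu_{ik}$ does not depend on $j$. We prescribe the handicap $1-kW-\mu_{ik}$. Its absolute value is at most $1+KW+Z+KB\le3Z+1<D$.

Let $X_{ik}$ and $X'_{ik}$ be the numbers of links held by the option and the guard, respectively. The lead of the option is
\begin{equation}\label{eq:lead}
\eta+X_{ik}-X'_{ik}-kW-\Phi_{ik}(j),\qquad\text{where }\eta\in\{1,2\}.
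\end{equation}

\paragraph{The remaining duels.}
Suppose that $c^*$ meets the survivor $p$ of gadget $i$. The judges at $-4o_r+1$ and those at $o_{i'}/2$ for $i'<i$ vote for $c^*$. If $i<r$, the judges at $o_{i+1}/2=4o_i$ vote for $p$, and the judges farther to the right vote for neither. We prescribe the handicap that cancels these votes, namely $-(i-1)E$ for $i<r$ and $-rE$ for $i=r$. Since $E>Z+1$, the judges at $o_i/2$ decide the duel. They vote for $c^*$ if $p$ is an option, and for $p$ if it is a guard.

At the root, all judges at the points $o_i/2$ vote for the opponent of $c^\circ$, and we prescribe the handicap $-rE$. The judges at $-4o_r+1$ then decide the duel. They prefer $c^*$ to $c^\circ$, and they prefer $c^\circ$ to every candidate of a gadget. We conclude that $c^*$ wins if the survivors of all gadgets are options, and that $c^\circ$ wins otherwise.

\paragraph{Correctness.}
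Let $(j_1,\dots,j_r)$ be a solution. Place all anchors of the options of gadget $i$ at $b_{ij_i}$, which makes $b_{ij_i}$ the last option of that gadget to remain. Let $y_{ik}=\sum_{i'\le i}\varphi_{i'k}(j_{i'})$, so that $0\le y_{ik}\le W$ and $y_{rk}=\beta_k$. Of the links with the interval $[p^+_{ik},p^-_{i+1,k}]$, place $y_{ik}$ at the left end and the others at the right end. Then the ports $p^-_{ik}$ and $p^+_{ik}$ together carry
\[
(W-y_{i-1,k})+y_{ik}=W+\varphi_{ik}(j_i)
\]
links. In the duel with $e_{ik}$, we thus have $X_{ik}=kW+\Phi_{ik}(j_i)$ and $X'_{ik}=0$. By~\eqref{eq:lead}, every guard loses, and $c^*$ wins.

Conversely, suppose that $c^*$ wins in some completion, and let $b_{ij_i}$ be the survivor of gadget $i$. It has beaten every guard of its gadget, so~\eqref{eq:lead} gives $X_{ik}\ge kW+\Phi_{ik}(j_i)-2$. For a fixed $k$, the intervals~\eqref{eq:terr} of different gadgets are disjoint, and they contain only links of levels up to $k$. Hence,
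\[
\sum_{i=1}^r X_{ik}\le krW+\beta_1+\dots+\beta_k .
\]
Together these inequalities give~\eqref{eq:prefix}, so $(j_1,\dots,j_r)$ is a solution.

Therefore, $c^*$ is a possible winner if and only if a solution exists, and $c^\circ$ is a necessary winner if and only if none exists. The numbers $m$ and $n$, the coordinates and the construction time are all $2^{O(r)}$, and $n\ge2^r$. An algorithm with running time $(mn)^{o(\log n)}$ would thus solve the instance of 1-in-3-SAT in time $2^{o(r^2)}$.
\end{proof}

\subsection{The Case of Multiple Dimensions}

On the line, keeping $K$ kinds of links apart required $K$ different scales of scores, and hence exponentially many voters. In the plane, we can keep them apart by placing them on parallel lines.

\begin{theorem}\label{thm:plane}
Let $d\ge2$ be fixed. Under IRV, $\pw d$ is NP-complete and $\nw d$ is coNP-complete. Hardness holds even if all voters are certain about every issue except the first.
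\end{theorem}

\begin{proof}
For membership, we guess a ranking for each voter and check by linear programming that it occurs in the voter's box. For hardness it suffices to treat $d=2$.

We reduce from Monotone 3-SAT, in which each clause has at most three literals that are either all positive or all negative. This problem is NP-complete~\cite{Gol78}. By padding, assume that there are $2^a$ positive clauses, $2^a$ negative clauses and $2^b$ variables, where $a,b\ge1$. Let $H=a+b+2$ and $L_h=100^h$, and define
\[
v_h=(0,1)\ \text{ for }0\le h\le a+1,\qquad v_{a+2}=(1,1),\qquad v_h=(1,0)\ \text{ for }h>a+2.
\]
Consecutive vectors have inner product $1$. We call the second coordinate of a point its \emph{height}.

\paragraph{Candidates.}
A \emph{module} of level $0$, also called a \emph{test}, has four candidates on a vertical line. Relative to its center, they are $t^+=(0,1)$, $t^-=(0,-1)$, and two \emph{shields} at $(0,4)$ and $(0,-16)$. Its tree joins $t^+$ and $t^-$ and then attaches the shields in this order. A module of level $h\in[H]$ has two modules of level $h-1$ as children, with centers at $\pm L_hv_h$ relative to its own center. We take one module of level $H$, centered at the origin, and attach a candidate $c^*=(100\lambda L_H,0)$. The sign $\lambda\in\{-1,1\}$ is chosen at the end.

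A module of level $h$ lies in the ball of radius $16L_h$ around its center, and all other candidates are at distance more than $32L_h$ from that ball. A voter in the ball thus ranks the candidates of the module first.

The modules of level $a+1$ are vertical, and we call them \emph{columns}. Their centers have two different heights. We assign the $2^b$ lower columns to the variables, and the upper ones are dummies. In each lower column, the tests of the upper half are assigned to the positive clauses and the others to the negative clauses, so that each clause has the same height in all lower columns. A test is \emph{active} if it is assigned to a variable and to a clause that contains this variable.

\paragraph{Voters.}
A clause with $k$ literals has $5(k-1)$ \emph{clause voters}. Their box is the horizontal segment through the candidates $t^+$ of all tests assigned to the clause. Let $P$ be the total number of clause voters.

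A module of level $h\ge1$ has $E_h=2^{H+1-h}(P+1)$ \emph{judges}. They are fixed at $\xi_hL_{h-1}v_{h-1}/2$ relative to its center, for a sign $\xi_h\in\{-1,1\}$ chosen below. Another $E_{H+1}=P+1$ judges are fixed at $(50\lambda L_H,0)$. Note that
\begin{equation}\label{eq:judges}
E_h>P+\sum_{h'=h+1}^{H+1}E_{h'}.
\end{equation}

Let $D$ be one more than the number of clause voters and judges, and let $w=10D$. All anchors are fixed at their candidates. In an active test, $t^+$ and $t^-$ have $w-2$ and $w+2$ anchors, respectively, and in the other tests these numbers are exchanged. The two shields have $2w-D$ and $4w-2D$ anchors. The number of anchors of $c^*$ is the number of all other anchors plus the number of judges of all modules. Then (K1)--(K3) hold, and every shield loses its duel. As $2^H$ is polynomial in the size of the formula, so is the size of the instance.

\paragraph{Tests.}
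A test \emph{passes} if $t^+$ beats $t^-$. While some test is undecided, one of its candidates has fewer than $w+D$ votes, whereas the shields, $c^*$ and the winners of decided tests have at least $2w-D$. Hence, all tests are decided in an initial phase, before any other elimination.

During this phase the shields remain, so $t^+$ and $t^-$ can only hold voters whose height is within $9$ of the center of their test. These include no judges. Indeed, the judges of a module vote inside the module. If its level is $h$ and $h'=\min(h,a+2)$, then their height differs from that of its center by at most $L_{h'}/2$, while the heights of its tests differ from it by at least $0.98L_{h'}$. The last group of judges has height $0$, which is also far from every test.

The heights of different clauses differ by at least $200$, and the dummies lie far above all of them. A clause voter can therefore take part only in the tests assigned to its clause, and there it prefers $t^+$ to $t^-$. It follows that every inactive test passes. An active test passes if $t^+$ holds at least five clause voters, and only if it holds at least four. A candidate $t^+$ that wins keeps its voters until the end of the phase, so different passing tests use disjoint sets of voters. Since $4k>5(k-1)$ for $k\le3$, at least one active test of every clause fails.

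\paragraph{Gates.}
The \emph{sign} of a test is $1$ if it passes and $-1$ otherwise. The sign of a module of level $h\ge1$ is $1$ if its survivor comes from the child at $+L_hv_h$, and $-1$ otherwise. Relative to its center, the survivor of a module of level $h$ and sign $\sigma$ is within $L_h/50$ of $\sigma L_hv_h$.

Consider the duel of a module of level $h\ge1$. Its children have equally many anchors, and each finalist holds the equally many judges of the modules inside its child. The judges of a disjoint module vote for neither finalist: they lie in the ball of a disjoint module that still has a candidate, namely their own module or the current node above it. By~\eqref{eq:judges}, the module's own judges outweigh the clause voters and the judges of all its ancestors, so they decide the duel.

Let $z$ be the position of these judges. Let $p$ and $q$ be the survivors of the children at $-L_hv_h$ and $+L_hv_h$, and let $\sigma$ and $\sigma'$ be the signs of these children. Then
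\[
z-\frac{p+q}2=L_{h-1}\Bigl(\frac{\xi_h-\sigma-\sigma'}2\,v_{h-1}+\varepsilon\Bigr)
\qquad\text{and}\qquad
q-p=2L_h(v_h+\varepsilon')
\]
for vectors $\varepsilon$ and $\varepsilon'$ of length at most $1/50$. The judges prefer $q$ if the inner product of these two vectors is positive, and $p$ if it is negative. Since $\langle v_{h-1},v_h\rangle=1$ and $\xi_h-\sigma-\sigma'$ is odd, the inner product has the sign of $\xi_h-\sigma-\sigma'$. Reading the sign $1$ as true, the module thus computes NAND if $\xi_h=1$, and NOR if $\xi_h=-1$.

Let the signs at odd levels represent negated truth values. By De Morgan's laws, we can then choose the $\xi_h$ so that level $a+1$ computes OR and all other levels compute AND. All tests of the dummies pass. Hence, the sign of the module of level $H$ indicates whether the following holds:
\begin{quote}
$(\dagger)$ In the column of every variable, all tests of positive clauses pass, or all tests of negative clauses pass.
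\end{quote}

The final duel is decided by the judges at $(50\lambda L_H,0)$. They prefer $c^*$ exactly when the module of level $H$ has the sign $-\lambda$. For one value of $\lambda$, therefore, $c^*$ wins if and only if $(\dagger)$ holds. For the other, $c^*$ wins if and only if $(\dagger)$ fails.

\paragraph{Correctness.}
It remains to show that $(\dagger)$ holds in some completion if and only if the formula is satisfiable. Given a satisfying assignment, place five voters of each clause at the candidate $t^+$ of each of its false literals, and place the other clause voters arbitrarily. There are enough voters, since each clause has a true literal. The tests of all false literals pass, so $(\dagger)$ holds.

Conversely, assume $(\dagger)$. Set a variable to false if all tests of positive clauses in its column pass, and to true otherwise. Then the test of every false literal passes. Every clause has an active test that fails, so every clause has a true literal.
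\end{proof}

\section{Conclusions}

We determined the complexity of possible and necessary IRV winners in partial spatial voting with unweighted voters. On tie-regular instances on the line, both problems take quasi-polynomial time, and under ETH the logarithmic exponent is necessary. On such instances, a fixed ballot length gives polynomial time. For complete ballots and any fixed $d\ge2$, the problems are NP-complete and coNP-complete. Theorem~\ref{thm:sweep} reduces the search for further algorithms on the line to a question about complete profiles: how much memory is needed to verify the outcome in one sweep?

Several questions remain. Our algorithms do not cover instances that have both coinciding midpoints and voter-specific tie-breaking orders. We have not considered the multiwinner single transferable vote, where surplus votes are transferred as well, or ballots of fixed length in the plane. Finally, other non-positional rules, such as Copeland and maximin, remain to be classified in two or more dimensions.

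\end{document}
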